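\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Limits of Order-Independent Sufficient Conditions\\
in Distributed-Order Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed-order derivative is a weighted average of fractional derivatives.
For control systems governed by such operators, Nda\"{\i}rou and Torres showed
that concavity assumptions make a Pontryagin extremal optimal, whatever the
distribution of orders. We determine how far a condition of this kind can be
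weakened. We first replace concavity by a pointwise inequality involving the
subgradient of a convex function. We then study the converse for the basic
system, in which the control is the derivative of the state, with an autonomous
Lagrangian and a free endpoint. For a scalar state, three properties of the
constant trajectory are equivalent: it satisfies our inequality; it is optimal
for every distribution; it is optimal for every single order on every horizon.
Both equivalences fail if the state has two or more components, and both fail
if the orders are confined to an interval bounded away from zero. In particular,
for each continuous distribution we construct a smooth planar problem whose
constant trajectory is the unique maximizer for all single orders in $(0,1)$
and all horizons, but is not optimal for that distribution on long horizons.
\end{abstract}

\noindent\textbf{Keywords:} distributed-order fractional calculus;
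sufficient optimality conditions; converse theorems; counterexamples.

\smallskip
\noindent\textbf{MSC:} 26A33; 49K15; 49K21.


\section{Introduction}

Distributed-order derivatives, which go back to Caputo \cite{Caputo}, average
fractional derivatives of orders $\alpha\in[0,1]$ against a weight
$\psi(\alpha)$. They describe relaxation and diffusion processes that have no
single scaling exponent: see, e.g., \cite{Kochubei}. The associated calculus of
variations was started by Almeida and Morgado \cite{AM}. Nda\"{\i}rou and Torres
extended it to optimal control, with a weak maximum principle in \cite{NT20}
and a strong one in \cite{NT21}.

A maximum principle only produces candidates. To certify them, Theorem~2 of
\cite{NT20} gives a condition of Mangasarian type \cite{Mangasarian}: an
extremal is optimal if the Lagrangian and the dynamics are concave and the
adjoint function is non-negative. Concavity or convexity is also the hypothesis
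of the sufficient conditions in \cite{AT,NT21b}. For a fixed single order there
is a dynamic programming theory, but it works with functionals of the whole
past of the trajectory \cite{Gom20}. The condition of \cite{NT20} has two
advantages: it is pointwise in time and, once the extremal is known, it does
not involve $\psi$. Our first question is how much it can be weakened without
losing them.

The second question comes from the method of \cite[Section~3.1]{NT20} and
\cite{NT21}. There, the mean value theorem for integrals is used to replace the
distributed operator by a multiple of one Caputo derivative. The order so
obtained depends on the time and on the trajectory, and so it is not clear
which properties really pass from single orders to distributed ones.
Must a trajectory that is optimal for every single order in a range be optimal
for every distribution on that range?

We answer both questions for the system $\D x=u$ with a free endpoint. In the
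scalar case, concavity can be weakened by one nondecreasing function of the
state (Theorem~\ref{thm:suff}, which holds for general dynamics), and no convex
pointwise test valid for all distributions does better
(Corollary~\ref{cor:test}). For the constant trajectory of an autonomous scalar
problem, the new condition is equivalent to optimality for all distributions,
and also to optimality for all single orders and horizons
(Theorem~\ref{thm:conv}). Four counterexamples show that neither equivalence
survives in dimension two or more, or on an interval of orders bounded away
from zero (Theorems~\ref{thm:nocert} and \ref{thm:nomean}).

The sufficient condition combines known ideas: the inequality of Leitmann and
Stalford \cite{LS}, the verification functions of Krotov \cite{Krotov}, and the
fractional chain inequality for convex functions \cite{CC,Gom18,LL}. The
positivity behind it is also that of the Zames--Falb multipliers \cite{ZF}.
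Our main contribution is the converse and the counterexamples, which to our
knowledge are new. For ordinary derivatives, the corresponding converse is the
existence of a storage function \cite{Willems}, and no convexity appears in it.

Section~\ref{sec:prelim} fixes the notation and recalls two known tools.
Section~\ref{sec:main} contains the auxiliary estimates, the sufficient
condition, its converse with a worked example, and the counterexamples.
Section~\ref{sec:conc} concludes with the questions that remain open.


\section{Preliminaries}
\label{sec:prelim}

It is convenient to treat single and distributed orders together.
An \emph{order measure} is a nonzero, finite, positive Borel measure $\mu$ on
$(0,1)$. We call it a \emph{distribution} if $d\mu=\psi(\alpha)\,d\alpha$ with
$\psi$ continuous on $[0,1]$, which is the setting of \cite{NT20}. We put
\[
k(t)=\int\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\,d\mu(\alpha),
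\qquad
\Phi(z)=\Phi_\mu(z)=\int z^{\alpha}\,d\mu(\alpha)\quad(\re z>0).
\]
The kernel $k$ is positive, decreasing, smooth on $(0,\infty)$ and integrable
near zero. Its Laplace transform is $\Phi(z)/z$.

\begin{Definition}[See \cite{Kochubei,NT20}]
The Caputo derivative of an absolutely continuous function
$x:[0,T]\to\R^n$, with order measure $\mu$, is
\[
\D^\mu x(t)=\int_0^t k(t-s)\,x'(s)\,ds .
\]
For $\mu=m\delta_\alpha$ this is $mD^\alpha x$, where $D^\alpha$ is the usual
Caputo derivative.
\end{Definition}

By a \emph{trajectory} we mean a continuous, piecewise $C^1$ function
$y:[0,T]\to\R^n$ with $y(0)=0$. Its derivative $\D^\mu y$ is continuous.
A change of time scale gives
\begin{equation}
\label{eq:scale}
\D^\mu[y(s\,\cdot)](t)=(\D^{\mu_s}y)(st),
\qquad d\mu_s=s^\alpha d\mu,\quad s>0 .
\end{equation}
The mass of $\mu_s$ is $\Phi(s)$, which increases from $0$ to $\infty$.
Thus exactly one $\mu_s$ is a probability measure. We call it the
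\emph{normalization} of $\mu$. It has the same support as $\mu$,
and the normalization of $m\delta_\alpha$ is $\delta_\alpha$.

\begin{Definition}
A map $g:\R^n\to\R^n$ is a \emph{subgradient field} if there is a convex
function $V:\R^n\to\R$, with $V\geq V(0)=0$, such that
\begin{equation}
\label{eq:subgr}
g(y)\cdot(y-y')\geq V(y)-V(y')\quad\text{for all }y,y'\in\R^n .
\end{equation}
\end{Definition}

For $n=1$, these are the nondecreasing functions with $yg(y)\geq0$,
and $V(y)=\int_0^y g$. The next inequality is well known for single orders.
We include the proof, which is the same for any $\mu$.

\begin{Lemma}[Chain inequality, cf.\ \cite{CC,Gom18,LL}]
\label{lem:chain}
Let $g$ and $V$ be as above, and let $y$ be absolutely continuous with
$y(0)=0$. Then $g(y)\cdot\D^\mu y\geq\D^\mu[V\circ y]$ almost everywhere, and
\[
\int_0^T\D^\mu[V\circ y]\,dt=\int_0^T k(T-t)\,V(y(t))\,dt\geq0 .
\]
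\end{Lemma}

\begin{proof}
Since $k(t-s)=k(t)+\int_{t-s}^t|k'(r)|\,dr$, Fubini's theorem gives,
for almost every $t$,
\[
\D^\mu y(t)=k(t)y(t)+\int_0^t\bigl(y(t)-y(t-r)\bigr)|k'(r)|\,dr .
\]
The same formula holds for the absolutely continuous function $V\circ y$.
The inequality now follows from \eqref{eq:subgr}. The identity is another
application of Fubini's theorem.
\end{proof}

We also need a standard consequence of the Paley--Wiener theorem
\cite[Theorem~19.2]{Rudin}, according to which the Laplace transform
$h\mapsto\hat h$ is, up to a constant factor, an isometry from $L^2(0,\infty)$
onto the Hardy space $H^2$ of the right half-plane.

\begin{Lemma}
\label{lem:PW}
Let $h_1,h_2:[0,\infty)\to\mathbb{C}$ be bounded and measurable. Suppose that
$\hat h_1=\Theta\hat h_2$ for $\re z>0$, where $\Theta$ is holomorphic and
$|\Theta|\leq K$. Then $\|h_1\|_{L^2(0,T)}\leq K\|h_2\|_{L^2(0,T)}$ for all
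$T>0$.
\end{Lemma}

\begin{proof}
The product of $\Theta$ with the transform of $h_2\mathbf{1}_{[0,T]}$ is the
transform of a function $h_0$ with $\|h_0\|_{L^2}\leq K\|h_2\|_{L^2(0,T)}$.
The transform of $h_1-h_0$ is $e^{-Tz}$ times a function in $H^2(\re z>1)$.
Hence $h_1=h_0$ almost everywhere on $[0,T]$.
\end{proof}


\section{Main Results}
\label{sec:main}

We consider the basic problem of \cite{NT20}, with state in $\R^n$ and control
in $\R^l$:
\begin{equation}
\tag{BP}
\label{bp}
\begin{gathered}
J[x,u]=\int_0^T L(t,x(t),u(t))\,dt\longrightarrow\max,\\
\D^\mu x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad x\in PC^1,\quad u\in PC.
\end{gathered}
\end{equation}
Here $L$ and $f$ are of class $C^1$. The Hamiltonian is $H=L+\lambda\cdot f$.
An \emph{extremal} is an admissible pair $(\tilde x,\tilde u)$, together with a
bounded measurable function $\lambda$, such that for almost every $t$
\begin{equation}
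\label{eq:extremal}
H_u[t]=0,\qquad
\int_t^T k(s-t)\lambda(s)\,ds=\int_t^T H_x[s]\,ds,
\end{equation}
where $[t]$ stands for $(t,\tilde x(t),\tilde u(t),\lambda(t))$. The second
equality is the integrated form of the adjoint equation and transversality
condition of \cite{NT20}.


\subsection{Auxiliary estimates}
\label{sub:aux}

The results of this subsection are used only for the counterexamples. These are
built from exponentials, so we place the final time at $0$ and allow an
infinite past.

Let $\Y$ be the space of continuous functions $y$ on $(-\infty,0]$ that are
piecewise $C^1$ on bounded intervals and satisfy $|y(t)|+|y'(t)|\leq Ce^t$ for
some $C$. We write $\|\cdot\|$ for the norm of $L^2(-\infty,0)$. Time integrals
without limits are taken over $(-\infty,0)$. For $y\in\Y$ we set
$\D^\mu y(t)=\int_{-\infty}^t k(t-s)y'(s)\,ds$. Then $\D^\mu y=O(e^t)$ and
\[
\D^\mu e^{jt}=\Phi(j)\,e^{jt},\qquad j\geq1 .
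\]
The \emph{truncation} $y_N$ equals $y-y(-N)$ on $[-N,0]$ and vanishes before
$-N$. Because $k$ is decreasing,
\begin{equation}
\label{eq:trunc}
|y-y_N|+|\D^\mu y-\D^\mu y_N|\leq C\bigl(1+\Phi(1)\bigr)e^{-N}
\quad\text{on }[-N,0].
\end{equation}
In particular, $y_N\to y$ and $\D^\mu y_N\to\D^\mu y$ in $L^2(-\infty,0)$.

\begin{Lemma}[Reduction to the half-line]
\label{lem:red}
Let $E$ be a smooth function on $\R^n\times\R^n$ with $E(0,0)=0$, and let
$\nu=\mu_s$ be the normalization of $\mu$.
\begin{enumerate}
\item[(i)] For each nonzero trajectory $x$ on $[0,T]$ there is a nonzero
$y\in\Y$ such that $\int_0^T E(x,\D^\mu x)=s^{-1}\int E(y,\D^\nu y)$.
\item[(ii)] If $\int E(y,\D^\nu y)<0$ for some $y\in\Y$, then for every large
$T$ there is a trajectory $x$ with $\int_0^T E(x,\D^\mu x)<0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), take $y(t)=x(T+t/s)$ on $[-sT,0]$, extend it by zero, and use
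\eqref{eq:scale}. For (ii), take $N=sT$ and $x(t)=y_N(st-N)$. By
\eqref{eq:scale} and \eqref{eq:trunc},
$s\int_0^T E(x,\D^\mu x)=\int E(y,\D^\nu y)+O(Ne^{-N})$.
\end{proof}

We denote by $\Pi y=\bigl(2\int e^sy(s)\,ds\bigr)e^t$ the orthogonal projection
of $y$ onto the multiples of $e^t$. Part (ii) below says that an approximate
solution of $\D^\mu y=y$ is close to such a multiple, with a constant that
depends only on the mean order.

\begin{Lemma}
\label{lem:est}
Let $\mu$ be an order measure of mass one, with mean
$\bar\alpha=\int\alpha\,d\mu$. Let $y\in\Y$ be complex valued and let
$v=\D^\mu y$.
\begin{enumerate}
\item[(i)] If $\omega\in\mathbb{C}$ and $|\Phi(z)-\omega|\geq d>0$ for
$\re z>0$, then $\|y\|\leq d^{-1}\|v-\omega y\|$.
\item[(ii)] One has $\|y-\Pi y\|\leq\sqrt2\,\bar\alpha^{-1}\|v-y\|$.
\item[(iii)] If $\mu=\delta_\alpha$, then
$\bigl|\im\int\bar yv\bigr|\leq\tan(\pi\alpha/2)\,\re\int\bar yv$.
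\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to treat the truncations. Extend $y_N$ as a constant for $t>0$ and
take Laplace transforms with origin at $-N$. Then $\hat v=\Phi\hat y$, and
(i) is Lemma~\ref{lem:PW} with $\Theta=1/(\Phi-\omega)$.

For (ii), let $\re z>0$ and $\rho=|z|$. We have
\[
\Phi(z)-1=\log z\int\!\!\int_0^\alpha z^\beta\,d\beta\,d\mu(\alpha),
\qquad
z-1=\log z\int_0^1z^\beta\,d\beta .
\]
The arguments of the numbers $z^\beta$, $0\leq\beta\leq1$, lie in an interval of
length less than $\pi/2$. Therefore the modulus of the double integral is at
least $2^{-1/2}$ times the integral of the moduli. By monotonicity of
$\beta\mapsto\rho^\beta$,
\[
\int_0^\alpha\rho^\beta\,d\beta
\geq\frac{\alpha}{\max\{1,\rho\}}\int_0^1\rho^\beta\,d\beta .
\]
Since $\max\{1,\rho\}\leq|z+1|$, we obtain
\[
|\Phi(z)-1|\geq\frac{\bar\alpha}{\sqrt2}\,\frac{|z-1|}{|z+1|}.
\]
Thus $\Theta=(z-1)/\bigl((z+1)(\Phi-1)\bigr)$ has a removable singularity at
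$z=1$, is holomorphic elsewhere in the half-plane, and is bounded by
$\sqrt2/\bar\alpha$. Put $h(t)=\int_{-\infty}^te^{s-t}y(s)\,ds$. The transform
of $y-2h$ is $\frac{z-1}{z+1}\hat y$, so Lemma~\ref{lem:PW} yields
$\|y-2h\|\leq\sqrt2\,\bar\alpha^{-1}\|v-y\|$. From $h'=y-h$ we get
$|y-2h|^2=|y|^2-2(|h|^2)'$. Hence
\[
\|y-2h\|^2=\|y\|^2-2|h(0)|^2=\|y-\Pi y\|^2 .
\]

For (iii), let $\tau=e^{\pm i\pi(1-\alpha)/2}$, so that
$\re(\tau z^\alpha)>0$ for $\re z>0$. Lemma~\ref{lem:PW}, with
$\Theta=(\tau z^\alpha-1)/(\tau z^\alpha+1)$, gives
$\|\tau v-y\|\leq\|\tau v+y\|$. This means
$\re\bigl(\tau\int\bar yv\bigr)\geq0$, and the two signs give the claim.
\end{proof}


\subsection{A sufficient condition without concavity}
\label{sub:suff}

The \emph{excess} of an extremal is the function
\[
\mathcal{E}(t,x,u)=H[t]-H(t,x,u,\lambda(t))+H_x[t]\cdot(x-\tilde x(t)).
\]

\begin{Theorem}
\label{thm:suff}
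Let $\mu$ be any order measure and let $(\tilde x,\tilde u,\lambda)$ be an
extremal of \eqref{bp}. Suppose that there is a subgradient field $g$ such that
\begin{equation}
\label{eq:suff}
\mathcal{E}(t,x,u)\geq
g(x-\tilde x(t))\cdot\bigl(f(t,x,u)-f(t,\tilde x(t),\tilde u(t))\bigr)
\end{equation}
for almost every $t$ and all $(x,u)$. Then $J[\tilde x,\tilde u]\geq J[x,u]$
for every admissible pair $(x,u)$.
\end{Theorem}

\begin{proof}
Let $y=x-\tilde x$. By Fubini's theorem, \eqref{eq:extremal} and $y(0)=0$,
\[
\int_0^T\lambda\cdot\D^\mu y\,dt
=\int_0^Ty'(t)\cdot\int_t^TH_x[s]\,ds\,dt
=\int_0^TH_x[t]\cdot y(t)\,dt .
\]
Since $L=H-\lambda\cdot f$, it follows that
$J[\tilde x,\tilde u]-J[x,u]=\int_0^T\mathcal{E}(t,x(t),u(t))\,dt$.
By \eqref{eq:suff} and Lemma~\ref{lem:chain}, the integrand is at least
$\D^\mu[V\circ y]$, whose integral is non-negative.
\end{proof}

\begin{Remark}
The choice $g=0$ gives the Leitmann--Stalford condition $\mathcal{E}\geq0$.
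It contains Theorem~2 of \cite{NT20}, whose hypotheses make $H$ concave in
$(x,u)$. The proof applies without change to absolutely continuous states and
bounded measurable controls.
\end{Remark}


\subsection{The converse for a scalar state}
\label{sub:conv}

From now on $f(t,x,u)=u$. Fix a range of orders $0\leq\alpha_0<\alpha_1\leq1$.
For a continuous function $E:\R^n\times\R^n\to\R$ we consider three properties.
\begin{itemize}
\item[(C)] There is a subgradient field $g$ with $E(y,v)\geq g(y)\cdot v$
for all $(y,v)$.
\item[(D)] $\int_0^TE(y,\D^\mu y)\,dt\geq0$ for every trajectory $y$ and every
distribution $\mu$ carried by $[\alpha_0,\alpha_1]$.
\item[(S)] $\int_0^TE(y,mD^\alpha y)\,dt\geq0$ for every trajectory $y$, every
$m>0$ and every $\alpha\in(\alpha_0,\alpha_1)$.
\end{itemize}
By \eqref{eq:scale}, neither (D) nor (S) depends on $T$. In (S) one may also
take $m=1$ and all $T$.

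Suppose that $E$ is of class $C^1$ and vanishes at the origin together with its
gradient. Then $(0,0,0)$ is an extremal of \eqref{bp} with $L=-E$ and $x_0=0$,
for every $\mu$, and its excess is $E$. In this case (C) is the hypothesis of
Theorem~\ref{thm:suff}, while (D) and (S) say that the zero trajectory is
optimal for all distributed orders and for all single orders in the range.

\begin{Theorem}
\label{thm:conv}
One always has {\rm(C)}$\Rightarrow${\rm(D)}$\Rightarrow${\rm(S)}.
If $n=1$ and $\alpha_0=0$, the three properties are equivalent, and they hold
if and only if
\begin{gather}
E(y,v)\geq0\quad\text{whenever } yv\geq0,\label{eq:P1}\\
\frac{E(y_1,v_1)}{v_1}\leq\frac{E(y_2,v_2)}{v_2}
\quad\text{whenever } y_1\leq y_2\text{ and }v_1<0<v_2.\label{eq:P2}
\end{gather}
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:chain} gives (C)$\Rightarrow$(D). For a trajectory $y$, the
function $D^\alpha y(t)$ is continuous in $(\alpha,t)\in(0,1)\times[0,T]$.
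Letting distributions of mass $m$ concentrate at $\alpha$, we get
(D)$\Rightarrow$(S).

Now let $n=1$, $\alpha_0=0$, and assume (S). We prove \eqref{eq:P1} and
\eqref{eq:P2}. Let $\phi$ be a continuous, piecewise $C^1$ function of period
one, with $\phi(0)=0$ and mean $\bar\phi$. Put $\phi_0=\phi-\bar\phi$.
As $\alpha\to0$, $D^\alpha\phi\to\phi$ uniformly on $[0,1]$. Thus (S) with $T=1$
gives
\begin{equation}
\label{eq:slow}
\int_0^1E(\phi,m\phi)\,dt\geq0 .
\end{equation}
For $t\geq1$, split $\int_0^ts^{-\alpha}\phi'(t-s)\,ds$ at $s=1$ and integrate
by parts on $[1,t]$. By periodicity,
\begin{align*}
\Gamma(1-\alpha)D^\alpha\phi(t)
={}&\phi_0(t)+\bar\phi\,t^{-\alpha}
+\int_0^1(s^{-\alpha}-1)\phi'(t-s)\,ds\\
&-\alpha\int_1^ts^{-\alpha-1}\phi_0(t-s)\,ds .
\end{align*}
The first integral is $O(\alpha)$. The second is bounded uniformly in $t$ and
$\alpha$, because $\phi_0$ has a bounded primitive and $s^{-\alpha-1}$ decreases
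from $1$. Consequently,
\[
D^\alpha\phi(t)=\phi_0(t)+\bar\phi\,t^{-\alpha}+O(\alpha)
\]
uniformly for $t\geq1$ and $\alpha\leq1/2$. Apply (S) on $[0,N]$ and divide by
$N$. Let first $N\to\infty$ and then $\alpha\to0$. Since $E$ is uniformly
continuous on bounded sets,
\begin{equation}
\label{eq:fast}
\int_0^1E\bigl(\phi,m(\phi-\bar\phi)\bigr)\,dt\geq0 .
\end{equation}
By bounded convergence, \eqref{eq:slow} and \eqref{eq:fast} extend to all step
functions $\phi$ on $[0,1]$.

Constant functions in \eqref{eq:slow} give \eqref{eq:P1} for $yv>0$.
Next, let $y_1<y_2$ and $v_1<0<v_2$. Take $m=(v_2-v_1)/(y_2-y_1)$, and let
$\phi$ equal $y_1$ on an interval of length $v_2/(v_2-v_1)$ and $y_2$ elsewhere.
Then $m(y_i-\bar\phi)=v_i$, and \eqref{eq:fast} becomes
$v_2E(y_1,v_1)-v_1E(y_2,v_2)\geq0$, which is \eqref{eq:P2}. The cases $yv=0$
and $y_1=y_2$ follow by continuity.

Finally, assume \eqref{eq:P1} and \eqref{eq:P2}, and set
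\begin{equation}
\label{eq:gpm}
g^-(y)=\sup_{v<0}\frac{E(y,v)}{v},\qquad
g^+(y)=\inf_{v>0}\frac{E(y,v)}{v}.
\end{equation}
By \eqref{eq:P2}, these functions are finite and $g^-(y_1)\leq g^+(y_2)$ for
$y_1\leq y_2$. By \eqref{eq:P1}, $g^+\geq0$ on $[0,\infty)$ and $g^-\leq0$ on
$(-\infty,0]$. Define $g(0)=0$ and
\[
g(y)=\max\Bigl\{0,\sup_{(0,y]}g^-\Bigr\}\quad(y>0),\qquad
g(y)=\min\Bigl\{0,\inf_{[y,0)}g^+\Bigr\}\quad(y<0).
\]
Then $g$ is nondecreasing and $g^-\leq g\leq g^+$. This gives
$E(y,v)\geq g(y)v$ for $v\neq0$, and \eqref{eq:P1} gives it for $v=0$.
Hence (C) holds.
\end{proof}

We now pass to time-dependent Lagrangians and arbitrary extremals.

\begin{Definition}
A \emph{convex pointwise test} is a nonempty convex set $\mathcal{C}$ of
functions in $C^1(\R^2)$ that vanish at the origin together with their
gradients. An extremal of a scalar problem \eqref{bp} with $f=u$ \emph{passes}
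the test if, for every $t$, the function
$(y,v)\mapsto\mathcal{E}(t,\tilde x(t)+y,\tilde u(t)+v)$ belongs to
$\mathcal{C}$. The test is \emph{valid} if, for every distribution and every
$L\in C^1$, each extremal that passes it is optimal.
\end{Definition}

Concavity of $L$ corresponds to the set of convex functions, and the
Leitmann--Stalford condition to the set of non-negative ones.

\begin{Corollary}
\label{cor:test}
A convex pointwise test $\mathcal{C}$ is valid if and only if there is one
nondecreasing function $g$, with $g(0)=0$, such that $E(y,v)\geq g(y)v$ for all
$E\in\mathcal{C}$ and all $(y,v)$. Thus every valid convex pointwise test is a
special case of Theorem~\ref{thm:suff}.
\end{Corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. Conversely, let $\mathcal{C}$ be valid
and let $E_1,E_2\in\mathcal{C}$. For a smooth $b:[0,T]\to[0,1]$, the Lagrangian
$L=-b(t)E_1-(1-b(t))E_2$ has the extremal $(0,0,0)$, which passes the test.
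Therefore
\[
\int_0^T\bigl(bE_1+(1-b)E_2\bigr)(y,\D^\mu y)\,dt\geq0
\]
for all trajectories and distributions. By uniform approximation, this holds
for continuous $b$, and in particular for $b=\beta\circ y$ with
$\beta:\R\to[0,1]$ continuous. So $\beta(y)E_1+(1-\beta(y))E_2$ has property (D)
on the full range of orders.

We apply Theorem~\ref{thm:conv}. The choice $\beta\equiv1$ gives \eqref{eq:P1}
for each member of $\mathcal{C}$. For $y_1<y_2$, a choice with $\beta(y_1)=1$
and $\beta(y_2)=0$ gives \eqref{eq:P2} with $E_1$ on the left and $E_2$ on the
right. By continuity this also holds for $y_1=y_2$. The construction of $g$ now
applies, with the supremum and infimum in \eqref{eq:gpm} taken also over
$E\in\mathcal{C}$.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:conv} also gives the best payoff over all distributions.
For an autonomous scalar problem with $f=u$ and $x_0=0$, applying it to
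$E=c-L$, $c\in\R$, yields
\[
\sup_{\psi}\,\sup_{x}J=T\min_g\,\sup_{(y,v)\in\R^2}\bigl(L(y,v)+g(y)v\bigr),
\]
where $g$ ranges over the nondecreasing functions with $g(0)=0$.
Both sides may be $+\infty$.
\end{Remark}

\begin{Example}
For $\kappa\in\R$, consider
\[
-\int_0^T\bigl(u^2+\kappa u\sin x+x^2\bigr)\,dt\longrightarrow\max,
\qquad\D^\mu x=u,\quad x(0)=0 .
\]
The Lagrangian is concave only for $\kappa=0$, and the excess of the zero
extremal is non-negative only for $|\kappa|\leq2$. We claim that the zero
trajectory is optimal for all distributions exactly when
\[
-2\leq\kappa\leq\kappa^*
:=\min_{\pi/2<\sigma\leq\pi}\frac{2\sigma}{|\cos\sigma|}\approx5.94 .
\]
Indeed, $g^\pm(y)=\kappa\sin y\pm2|y|$. So \eqref{eq:P1} and \eqref{eq:P2}
amount to $\kappa(\sin y_1-\sin y_2)\leq2(|y_1|+|y_2|)$ for $y_1\leq y_2$.
By symmetry, and by splitting at zero when $y_1<0<y_2$, it is enough to take
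$y_1=\sigma-\delta$ and $y_2=\sigma+\delta$ with $0\leq\delta\leq\sigma$ and
$\sigma>0$. The condition becomes $\kappa r\leq2$, where
$r=-\cos\sigma\sin\delta/\sigma$. The infimum of $r$ is $-1$. Its supremum is
$2/\kappa^*$, because $r\leq0$ for $\sigma\leq\pi/2$, $r\leq1/\pi$ for
$\sigma\geq\pi$, and $\delta=\pi/2$ is allowed in between.

With the ordinary derivative in place of $\D^\mu$, the zero trajectory is
optimal for all $\kappa\geq0$, since $\int_0^Tx'\sin x\,dt=1-\cos x(T)$.
The threshold $\kappa^*$ is therefore an effect of memory.
\end{Example}


\subsection{Optimality without a convex function}
\label{sub:nocert}

We call $E(y,v)$ \emph{regular} if it is of class $C^\infty$, vanishes at the
origin together with its gradient, and has a uniformly positive definite Hessian
with respect to $v$. All our counterexamples are regular. The first two are
polynomials. In the planar examples, subscripts denote components.

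\begin{Theorem}
\label{thm:nocert}
For all sufficiently large $M$, the following functions do not satisfy {\rm(C)},
although $\int_0^TE(y,\D^\mu y)\,dt\geq0$ for all $T$, all trajectories $y$ and
all order measures $\mu$ of the stated kind:
\begin{enumerate}
\item[(a)] for $n=1$ and $\mu$ carried by $[\alpha_0,1)$, where $\alpha_0>0$ is
fixed,
\[
E=M\bigl[(v-y)^2+y^2(y-1)^2\bigr]-y^2;
\]
\item[(b)] for $n=2$ and arbitrary $\mu$,
\[
E=M\bigl[(v_1-y_1)^2+(v_2-y_2+y_1)^2+y_1^2(y_1-1)^2\bigr]
+\tfrac14y_2^2-y_1^2 .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
In (a) we have $E(1,1)=-1$, whereas $g(1)\geq0$ for every subgradient field.
In (b) we use cyclic monotonicity \cite{Rockafellar}. For $a=(0,1)$ and
$b=(1,1)$,
\[
E(a,a)+E(b,b-a)=\tfrac14-\tfrac34<0,
\]
whereas \eqref{eq:subgr} gives $g(a)\cdot a+g(b)\cdot(b-a)\geq V(b)\geq0$.
So (C) fails in both cases.

By Lemma~\ref{lem:red}(i), it remains to show that $\int E(y,v)\geq0$ when
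$\mu$ has mass one, $y\in\Y$ and $v=\D^\mu y$.

(a) We use only that $\bar\alpha\geq\alpha_0$. Let $d(y)$ be the distance from
$y$ to $\{0,1\}$. It is $1$-Lipschitz, and $d(y)\leq2|y(y-1)|$. The ratio
$\|d(ce^t)\|/\|ce^t\|$ is positive and continuous for $c\neq0$. It equals $1$
for $c\leq1/2$ and tends to $1$ as $c\to+\infty$. Hence it is bounded below by
some $\delta>0$, and
\[
\|y\|\leq\delta^{-1}\|d(\Pi y)\|+\|y-\Pi y\|
\leq\delta^{-1}\|d(y)\|+(1+\delta^{-1})\|y-\Pi y\| .
\]
By Lemma~\ref{lem:est}(ii),
$\|y\|^2\leq M\bigl(\|v-y\|^2+\|y(y-1)\|^2\bigr)$ as soon as $M$ exceeds a
constant depending only on $\alpha_0$.

(b) If $\bar\alpha\geq1/80$, we apply the last inequality to $y_1$.
Suppose that $\bar\alpha<1/80$, and let $\re z>0$. For $|z|\leq1$ we have
$|\im\Phi(z)|\leq\pi\bar\alpha/2<1/40$. For $|z|\geq1$ we have
\[
\re\Phi(z)\geq\int\cos(\pi\alpha/2)\,d\mu\geq1-\bar\alpha>79/80 .
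\]
With $\zeta=(1-i)/20$, both cases give $|\Phi(z)-(1-\zeta)|\geq1/40$.
We now use the resolvent as in the Kallman--Rota inequality \cite{KR}.
Put $r_1=v_1-y_1$ and $r_2=v_2-y_2+y_1$. Then
\[
(\D^\mu-1+\zeta)(y_1+\zeta y_2)=r_1+\zeta r_2+\zeta^2y_2 .
\]
Since $|\zeta|^2=1/200$, Lemma~\ref{lem:est}(i) gives
\[
\|y_1\|\leq\bigl(|\zeta|+40|\zeta|^2\bigr)\|y_2\|+40\bigl(\|r_1\|+\|r_2\|\bigr)
\leq\tfrac{3}{10}\|y_2\|+40\bigl(\|r_1\|+\|r_2\|\bigr).
\]
Thus $\|y_1\|^2\leq\frac14\|y_2\|^2+6400\bigl(\|r_1\|^2+\|r_2\|^2\bigr)$,
and any $M\geq6400$ works in this case.
\end{proof}


\subsection{Failure of the reduction to single orders}
\label{sub:nomean}

The next theorem holds for each distribution separately. It rests on one
inequality. Let $\nu$ be a normalized distribution, and put $p=\Phi_\nu(3)$ and
$q=\Phi_\nu(9)$. Since $3^\alpha$ is not constant $\nu$-almost everywhere, the
Cauchy--Schwarz inequality gives
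\begin{equation}
\label{eq:pq}
q>p^2>1 .
\end{equation}
For a single order one has instead $9^\alpha=(3^\alpha)^2$.

\begin{Theorem}
\label{thm:nomean}
Let $\mu$ be any distribution. Assume that either
\begin{enumerate}
\item[(a)] $n=1$ and $A=[\alpha_0,1)$ with $0<\alpha_0<1$, or
\item[(b)] $n=2$ and $A=(0,1)$.
\end{enumerate}
Then there is a regular function $E$ on $\R^n\times\R^n$ such that
\[
\int_0^TE(y,mD^\alpha y)\,dt>0
\]
for all $\alpha\in A$, $m>0$, $T>0$ and all nonzero trajectories $y$,
while for every sufficiently large $T$ some trajectory satisfies
$\int_0^TE(y,\D^\mu y)\,dt<0$.
\end{Theorem}

\begin{proof}
Let $\nu$ be the normalization of $\mu$, with $p$ and $q$ as above.
By Lemma~\ref{lem:red}, we need a regular $E$ such that
$\int E(y,\D^\nu y)<0$ for some $y\in\Y$, and $\int E(y,D^\alpha y)>0$ for all
$\alpha\in A$ and all nonzero $y\in\Y$. Error terms in equalities between
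functions are measured in $L^2(-\infty,0)$.

\medskip
(a) \emph{Construction.} The function $h(a)=a^2/(2a+1)$ is convex on
$(0,\infty)$, and $h(1/(s-1))=1/(s^2-1)$ for $s>1$. For an order measure
$\sigma$ of mass one, consider the point
\[
\Bigl(\frac1{\Phi_\sigma(3)-1},\ \frac1{\Phi_\sigma(9)-1}\Bigr).
\]
It lies on the graph of $h$ when $\sigma=\delta_\alpha$. By \eqref{eq:pq}, it
lies strictly below the graph when $\sigma=\nu$. The tangent to the graph at
$1/(p-1)$ therefore provides constants $\beta_0,\beta_3,\beta_9$ such that
\[
\Lambda(\sigma):=\beta_0+\sum_{j=3,9}\frac{\beta_j}{\Phi_\sigma(j)-1}
\]
satisfies $\Lambda(\nu)=1$ and $\Lambda(\delta_\alpha)\leq-1$ for all $\alpha$.

Choose a smooth $\gamma\geq0$ on $\R$ that vanishes only at $1$ and equals $1$
outside a compact set. Put $G(y)=-y^2\gamma(y)$ and $R(y)=yG'(y)$. Then
$R(0)=R'(0)=0$, $R''$ is bounded, and
\begin{equation}
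\label{eq:RG}
\int R(ce^t)\,dt=G(c)\leq0,\qquad c\in\R .
\end{equation}
Since $G(1)=G'(1)=0$, two integrations by parts give, for $j=3,9$,
\[
b_j:=\int R'(e^t)e^{jt}\,dt=(j-1)^2\int_0^1G(y)\,y^{j-2}\,dy\neq0 .
\]
Let $\eta$ be smooth, compactly supported, and equal to
$\sum_{j=3,9}(\beta_j/b_j)y^j$ on $[0,1]$. The function
\[
w_\sigma(t)=\sum_{j=3,9}\frac{\beta_j}{b_j}\,\frac{e^{jt}}{\Phi_\sigma(j)-1}
\]
satisfies
\begin{equation}
\label{eq:w}
(\D^\sigma-1)w_\sigma=\eta(e^t),\qquad
\int R'(e^t)\,w_\sigma\,dt=\Lambda(\sigma)-\beta_0 .
\end{equation}
For $\theta>0$, define the regular function
\[
E_\theta(y,v)=\theta^{-5/2}\bigl(v-y-\theta\eta(y)\bigr)^2
-R(y)-2\theta\beta_0y^2 .
\]
We show that it has the required properties when $\theta$ is small.

\emph{The distributed order.} Take $y=e^t+\theta w_\nu$. By \eqref{eq:w},
\[
\D^\nu y-y-\theta\eta(y)=\theta\bigl(\eta(e^t)-\eta(y)\bigr)=O(\theta^2).
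\]
Taylor's formula, with \eqref{eq:RG}, \eqref{eq:w} and $\|e^t\|^2=1/2$, gives
\[
\int E_\theta(y,\D^\nu y)=-\theta\Lambda(\nu)+O(\theta^{3/2}),
\]
which is negative for small $\theta$.

\emph{Single orders.} Suppose that, along a sequence $\theta\to0$, there are
$\alpha\in A$ and nonzero $y\in\Y$, both depending on $\theta$, with
$\int E_\theta(y,D^\alpha y)\leq0$. Put $r=D^\alpha y-y-\theta\eta(y)$.
Since $|R(y)|\leq Cy^2$,
\begin{equation}
\label{eq:bad}
\|r\|\leq C\theta^{5/4}\|y\|,\qquad
\int R(y)+2\theta\beta_0\|y\|^2\geq0 .
\end{equation}
Write $\Pi y=ce^t$. As $\alpha\geq\alpha_0$ and $|\eta(y)|\leq C|y|$,
Lemma~\ref{lem:est}(ii) gives $\|y-ce^t\|\leq C\theta\|y\|$. Hence
$0<\|y\|\leq|c|$ for small $\theta$, and $\int R(y)=G(c)+O(\theta c^2)$.
The second inequality in \eqref{eq:bad} now forces $\gamma(c)=O(\theta)$.
Therefore $c\to1$ and $\|y-e^t\|\to0$.

Let $w=w_{\delta_\alpha}$, whose norm is bounded because $\alpha\geq\alpha_0$.
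By \eqref{eq:w},
\[
(D^\alpha-1)(y-\theta w)=r+\theta\bigl(\eta(y)-\eta(e^t)\bigr)=o(\theta).
\]
A second use of Lemma~\ref{lem:est}(ii) gives $y=c'e^t+\theta w+o(\theta)$,
where necessarily $c'\to1$. Expanding $R$ around $c'e^t$, we obtain
\[
\int R(y)+2\theta\beta_0\|y\|^2
=G(c')+\theta\Lambda(\delta_\alpha)+o(\theta)\leq-\theta+o(\theta).
\]
This contradicts \eqref{eq:bad}.

\medskip
(b) \emph{Construction.} Let $\varphi\geq0$ be smooth, compactly supported, and
equal to $1$ on $[-2,2]$. Let $\chi\geq0$ be smooth and supported in $[1/2,1]$,
with $\int_{1/2}^1\chi(s)\,ds/s=1$. Set
\begin{gather*}
P(s)=(s^3+s^9)\varphi(s),\qquad Q(s)=(ps^3+qs^9)\varphi(s),\\
F(y,v)=(v_1-y_1)^2+\bigl(y_2-P(y_1)\bigr)^2+\bigl(v_2-Q(y_1)\bigr)^2,\\
E_M(y,v)=MF(y,v)+y_1^2-\chi(y_1).
\end{gather*}
The function $E_M$ is regular. We show that it has the required properties when
$M$ is large.

\emph{The distributed order.} For $y=(e^t,P(e^t))$ we have
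$\D^\nu y=(e^t,Q(e^t))$. Thus $F=0$ along $y$, and
$\int E_M(y,\D^\nu y)=\frac12-1<0$ for every $M$.

\emph{Single orders.} Suppose that, along a sequence $M\to\infty$, there are
$\alpha\in(0,1)$ and nonzero $y\in\Y$ with $\int E_M(y,v)\leq0$, where
$v=D^\alpha y$. Then $\rho:=\|y_1\|>0$, since otherwise
$E_M=M(y_2^2+v_2^2)$ along $y$. Because $\chi(s)\leq Cs^2$,
\begin{equation}
\label{eq:bad2}
\int F(y,v)=o(\rho^2),\qquad\int\chi(y_1)\geq\rho^2 .
\end{equation}
The functions $P$ and $Q$ are Lipschitz and vanish at zero, so
$\|y\|+\|v\|=O(\rho)$.

We first exclude small orders. Since $p,q>1$, there is $\delta>0$ such that
$s\,(Q(s)-P(s))\geq\delta\chi(s)$ for all real $s$. By \eqref{eq:bad2},
\[
\int(y_1v_2-y_2v_1)
=\int y_1\bigl(Q(y_1)-P(y_1)\bigr)+o(\rho^2)
\geq(\delta-o(1))\rho^2 .
\]
By Lemma~\ref{lem:est}(iii), applied to $y_1+iy_2$, the left-hand side is at
most $C\tan(\pi\alpha/2)\rho^2$. Hence $\alpha$ stays bounded away from zero.

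Lemma~\ref{lem:est}(ii) now gives $\|y_1-\xi\|=o(\rho)$, where
$\xi=\Pi y_1=ce^t$. In particular, $c^2/2=(1+o(1))\rho^2$. Since
$|\chi'(s)|\leq C|s|$, it follows from \eqref{eq:bad2} that
\[
\int\chi(ce^t)\,dt\geq(1-o(1))\,c^2/2 .
\]
The left-hand side is at most $1$, and it vanishes for $c\leq1/2$. So eventually
$1/2<c<2$. Then $\rho$ is bounded, $\varphi(\xi)=1$, and
\[
y_2=\xi^3+\xi^9+o(1),\qquad v_2=p\xi^3+q\xi^9+o(1).
\]
Consequently, the function
\[
U=\frac{1+p}{1+3^\alpha}\,\xi^3+\frac{1+q}{1+9^\alpha}\,\xi^9
\]
satisfies $(D^\alpha+1)(y_2-U)=o(1)$. Lemma~\ref{lem:est}(i), with $\omega=-1$
and $d=1$, gives $\|y_2-U\|\to0$. Thus $\|U-\xi^3-\xi^9\|\to0$. As $e^{3t}$ and
$e^{9t}$ are linearly independent and $c>1/2$, we conclude that
$3^\alpha\to p$ and $9^\alpha\to q$. Hence $q=p^2$, contrary to \eqref{eq:pq}.
\end{proof}

Together, the preceding results give a complete classification.

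\begin{Corollary}
\label{cor:class}
Let $n\geq1$ and $0\leq\alpha_0<\alpha_1\leq1$. If $n=1$ and $\alpha_0=0$, then
{\rm(C)}, {\rm(D)} and {\rm(S)} are equivalent for every continuous $E$.
In every other case, some regular $E$ satisfies {\rm(D)} but not {\rm(C)},
and some regular $E$ satisfies {\rm(S)} but not {\rm(D)}.
\end{Corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:conv}. For $n\leq2$, the second follows
from Theorem~\ref{thm:nocert} and from Theorem~\ref{thm:nomean}, applied to a
distribution carried by $[\alpha_0,\alpha_1]$. For $n>2$, add
$\sum_{j\geq3}(y_j^2+v_j^2)$ to the planar examples.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:nomean} does not contradict the optimality conditions stated in
\cite{NT20,NT21}. It limits the mean value method: even when all single orders,
coefficients and horizons agree that a trajectory is the unique maximizer, a
mixture of those orders may admit a better one.
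\end{Remark}


\section{Conclusion}
\label{sec:conc}

The concavity hypothesis of \cite{NT20} can be replaced by inequality
\eqref{eq:suff}. For the scalar system $\D^\mu x=u$, no convex pointwise test
that is valid for all distributions goes further. For constant trajectories of
autonomous problems governed by $\D^\mu x=u$, the inequality is necessary for
optimality under all distributions, and single orders decide that optimality,
exactly when the state is scalar and the range of orders reaches zero.

We have not obtained an explicit description of property (D) in the remaining
cases. Corollary~\ref{cor:class} shows that it must be weaker than (C) and
stronger than (S). It would also be useful to have a converse for constrained
controls, where the oscillating trajectories used in Theorem~\ref{thm:conv}
may not be admissible.


\end{document}
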